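# Optimal Tail Bounds for Neural Universal Denoising over Finite-Input General-Output Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Moon (2020) bound the probability that the loss of their denoiser Gen-CUDE deviates from that of the best sliding-window denoiser. Their bound assumes that the trained network is already accurate on every context, and it has an error floor that does not decrease with the data length. We remove this assumption. Our bound covers every architecture of finite VC dimension, and for an explicit architecture its floor vanishes uniformly over clean sequences. On channels without ties we obtain the tail $5\exp(-(2-o(1))n\epsilon^2/(2k+1))$. We then prove that no denoiser can improve the order $n\epsilon^2/k$ of this exponent, and that the constant 2 is the best possible over Gaussian channels for every window size $k$. Finally, we determine the minimax expected regret for every channel and loss, up to a factor depending only on $k$ and the alphabet size. For Gaussian noise and Hamming loss it is $\Theta(1/n)$.

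## 1 Introduction

Many signals take finitely many values but are observed through analog noise, as in base calling and symbol detection. A universal denoiser for such a finite-input, general-output (FIGO) channel knows the noise densities and nothing about the clean sequence $x^n$. Its average loss $L$ is compared with $D^k_{x^n}$, the expected loss of the best $k$-th order sliding-window denoiser for that sequence.

Park and Moon (2020) introduced the neural denoiser Gen-CUDE for this problem. For an alphabet of size $M$ and losses in $[0,1]$, their main theorem states that, for $\epsilon>3\epsilon^*+M\delta/2$,

$$
\Pr\big(|L-D^k_{x^n}|>\epsilon\big)\le 2(2k+1)\Big(\frac1\delta+1\Big)^M\exp\Big(-\frac{2(n-2k)}{2k+1}\Big(\epsilon-3\epsilon^*-\frac{M\delta}2\Big)^2\Big).\tag{1}
$$

Here $\delta$ is the step to which the posterior is rounded. The number $\epsilon^*$ comes from their Assumption 2, which says that the *trained* network is uniformly close to the true conditional distribution. Thus (1) does not say whether training succeeds, how much data it needs, or whether the exponent can be improved. We answer these questions.

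- **Achievability.** Theorem 1 is a tail bound for Gen-CUDE without Assumption 2 and without rounding, with prefactor 5. For an explicit network its floor is $\tilde O(n^{-1/2})$, and $\tilde O(n^{-3/4})$ for Gaussian noise with Hamming loss.
- **Optimality of the tail.** Theorem 2 gives matching lower bounds for all denoisers, both for the order of the exponent and for its leading constant.
- **Optimal expected regret.** Theorem 3 gives the minimax rate for every channel and loss, even when the noise densities are linearly dependent.

## 2 Notations and Problem Setting

The clean sequence takes values in $\mathcal A=\{0,\dots,M-1\}$, with $M\ge2$. The channel is memoryless. Its output laws $F_a$ have known densities $f_a$ with respect to a $\sigma$-finite measure on $\mathbb R$, so discrete channels are included. A *Gaussian channel* has $F_a=\mathcal N(\mu_a,1)$ with distinct means. The loss matrix $\Lambda$ is scaled to have entries in $[0,1]$. We write $C$ for absolute constants and $K$ for constants depending only on the channel, loss and quantizer. Both may change from line to line.

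Put $m=2k+1$, $N=n-2k\ge1$ and $I=\{k+1,\dots,n-k\}$. As in the proof of (1), the loss is measured on $I$:

$$
L=\frac1N\sum_{i\in I}\Lambda(x_i,\hat X_i),\qquad D^k_{x^n}=\min_g\frac1N\sum_{i\in I}\mathbb E\,\Lambda\big(x_i,g(Y_{i-k}^{i+k})\big).
$$

The minimum is over all measurable $g:\mathbb R^m\to\mathcal A$.

Let $P$ be the empirical distribution of the *words* $x_{i-k}^{i+k}$, $i\in I$, and let $s(x^n)\le M^m$ be the number of distinct words. Under $\mathbb E_P$, a word $X_{-k}^k\sim P$ is sent through the channel. We write $\hat{\mathbb E}$ for the average over the $N$ pairs $(x_{i-k}^{i+k},Y_{i-k}^{i+k})$, so that $\mathbb E\hat{\mathbb E}h=\mathbb E_Ph$.

For $q\in\mathbb R^M$, the Bayes response $b_q(y)$ is the smallest $b$ minimizing $\sum_aq_af_a(y)\Lambda(a,b)$. Let $\mathbf q^*(c)\in\Delta^M$ be the conditional law of $X_0$ given the context $c=(y_{-k}^{-1},y_1^k)$. Since the channel is memoryless, $D^k_{x^n}$ is attained by $g^*=b_{\mathbf q^*(c)}(y_0)$.

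Gen-CUDE uses a quantizer $Q:\mathbb R\to\mathcal A$ whose induced matrix $\Pi(a,z)=F_a(Q=z)$ is invertible. Such a quantizer exists when the densities are linearly independent (Dembo and Weissman, 2005). Put $Z_i=Q(Y_i)$ and $\mathbf p^*=\mathbf q^*\Pi$, and let $\|\Pi^{-1}\|$ be the $\ell_1$ operator norm on row vectors.

For a distribution $p$ on symbols or words, $f_p$ is the output density. We use $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

## 3 Related Work

### 3.1 Universal denoisers

**DUDE** (Weissman et al., 2005) has regret $O(n^{-1/2})$ on discrete channels for fixed $k$. Viswanathan and Ordentlich (2009) proved lower bounds of the same order in that setting. **Gen-DUDE** (Dembo and Weissman, 2005) handles FIGO channels with linearly independent densities. Its tail bound has the prefactor $(1/\delta+1)^{M^{2k+1}}$.

**Neural DUDE** was analyzed by Moon (2017) on discrete channels. For the minimizer of an estimated loss, he bounds the excess over the best network in the class by $O((k/n)^{1/4})$, with a tail exponent of order $n\epsilon^2/k^2$.

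**Gen-CUDE** extends CUDE (Ryu and Kim, 2018). The proof of (1), in its Lemma 7, takes a union bound over rounded probability vectors. A trained denoiser is a data-dependent *map* from contexts to such vectors, so that count does not control it. We do not use (1), and our bound has an explicit term for the complexity of the network.

### 3.2 Compound decisions and mixture estimation

For $k=0$ our setting is the finite-state compound decision problem. Hannan and Van Ryzin (1965) and Van Ryzin (1966) gave sufficient conditions for regret smaller than $n^{-1/2}$, down to $O(1/n)$. The function $\beta$ below is in the spirit of these conditions and of the margin condition of Audibert and Tsybakov (2007).

Theorem 3 describes a minimax rate by a two-point modulus, an idea of Donoho and Liu (1991). Its proof uses the minimax duality behind the decision-estimation coefficient (Foster et al., 2021). It also borrows from Compton et al. (2026), who found the optimal rates for mixture estimation from i.i.d. data. They compare volumes of convex Hellinger balls and pass from a Hellinger ball to a Kullback–Leibler guarantee.

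## 4 Main Results

### 4.1 Intuition

An error in the estimated posterior matters only where it changes the decision. Let $\beta$ be the least concave majorant on $[0,\infty)$ of

$$
\delta\mapsto\sup\{F_a(b_p\ne b_q):\ a\in\mathcal A,\ p\in\Delta^M,\ q\in\mathbb R^M,\ \|p-q\|_1\le\delta\}.
$$

The function $\beta$ is nondecreasing, is at most 1, and does not depend on $k$. Concavity gives $\beta(\delta)\le(1+\delta/\rho)\beta(\rho)$ for $\rho>0$.

Call the channel and loss *tie-free* if, for every $p\in\Delta^M$, the minimizer defining $b_p$ is unique almost everywhere under each $F_a$. In that case $\beta(0+)=0$, by compactness and because $q\to p$ implies $b_q\to b_p$ almost everywhere. For a Gaussian channel with Hamming loss, $\beta(\delta)\le K\delta$ (Appendix D).

**Lemma 1.** *Suppose $\mathbb E_P\|\mathbf q(c)-\mathbf q^*(c)\|_1^2\le\rho^2$, and let $g=b_{\mathbf q(c)}(y_0)$. Then*

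$$
\mathbb E_P\mathbf 1\{g\ne g^*\}\le\beta(\rho),\qquad 0\le\mathbb E_P\Lambda(X_0,g)-D^k_{x^n}\le2\rho\beta(\rho).
$$

*Proof:* Fix a context, and write $p=\mathbf q^*(c)$, $q=\mathbf q(c)$ and $\delta=\|p-q\|_1$. The conditional probability of disagreement is at most $\beta(\delta)$. Since $b_q$ is optimal for $q$, the conditional excess loss is at most

$$
\int\sum_a(p_a-q_a)f_a\,[\Lambda(a,b_q)-\Lambda(a,b_p)]\le\delta\beta(\delta).\tag{2}
$$

Now average over contexts, using Jensen's inequality and $\delta\beta(\delta)\le(\delta+\delta^2/\rho)\beta(\rho)$. ∎

The loss of a trained denoiser is therefore the loss of the fixed rule $g^*$ plus a correction with small mean and variance. Only the correction needs a bound that is uniform over networks.

### 4.2 Algorithm Description

An architecture is a family of maps $\mathbf p(w,\cdot):\mathbb R^{2k}\to\Delta^M$, jointly Borel in the parameter and the context. We analyze Gen-CUDE unchanged, with training and denoising on the same data.

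> **Gen-CUDE** (Park and Moon, 2020).
> 1. Find $\hat w$ minimizing $\mathcal L(w)=-\hat{\mathbb E}\log\mathbf p(w,c)_{Z_0}$ to within a tolerance $\xi$.
> 2. Apply $g_{\hat w}$ to each window, where $g_w=b_{\mathbf p(w,c)\Pi^{-1}}(y_0)$.

Two deterministic quantities describe the architecture. The first is an upper bound $v\ge1$ on the VC dimension of the sets $\{(c,z)\in\mathbb R^{2k}\times\mathbb R^M:\langle\mathbf p(w,c),z\rangle>0\}$. For ReLU networks with softmax output, $v$ is polynomial in the network size (Karpinski and Macintyre, 1997). The second is the approximation error

$$
\mathcal E_{x^n}=\inf_w\mathbb E_P\,\chi^2\big(\mathbf p^*(c)\,\|\,\mathbf p(w,c)\big).
$$

This error can be made zero. The *mixture network of width $s\le M^m$* has as its parameter a distribution $w$ on at most $s$ words $u=u_{-k}^k$. Its output is

$$
\mathbf p(w,c)_z=\frac{\sum_uw_u\,\Pi(u_0,z)\prod_{j\ne0}f_{u_j}(y_j)}{\sum_uw_u\prod_{j\ne0}f_{u_j}(y_j)},
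$$

or the uniform vector if the denominator vanishes. This is a softmax layer of $s$ units on log-density features, followed by a linear layer. Put $\kappa=s\log(eM^m/s)$.

**Lemma 2.** *The mixture network admits $v\le C\kappa$, and $\mathcal E_{x^n}=0$ whenever $s(x^n)\le s$.*

*Proof:* The choice $w=P$ gives $\mathbf p^*$. There are at most $e^\kappa$ possible supports. On a fixed support, the condition $\langle\mathbf p(w,c),z\rangle>0$ is either independent of $w$ or a homogeneous linear inequality in $w$. If $v\ge s$ points are shattered, Sauer's lemma gives $2^v\le e^\kappa(ev/s)^s$. Since $s\le\kappa$, this implies $v\le C\kappa$. ∎

### 4.3 Theoretical Analysis

**Theorem 1.** *For every architecture, all $k\ge0$, $n>2k$ and $\epsilon>0$, and every $x^n$, Gen-CUDE satisfies*

$$
\Pr\Big(|L-D^k_{x^n}|>\epsilon+C\big[\rho\beta(\rho)+\sqrt{\zeta\beta(\rho)}+\zeta\big]\Big)\le5\exp\Big(-\frac{2(n-2k)}{2k+1}\epsilon^2\Big),
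$$

*where*

$$
\zeta=\frac{mv\log(MN)}N+\epsilon^2,\qquad \rho=\|\Pi^{-1}\|\sqrt{\mathcal E_{x^n}+\xi+\zeta}.
$$

The proof is in Appendix A. Substituting Lemma 2 gives the following, which covers all clean sequences when $s=\kappa=M^m$.

**Corollary 1.** *Use the mixture network with $s\ge s(x^n)$ and $\xi=1/N$, and let $\epsilon_n^2=m\kappa\log(MN)/N$. Then*

$$
\Pr\big(|L-D^k_{x^n}|>\epsilon+r(\epsilon+\epsilon_n)\big)\le5e^{-2N\epsilon^2/m}
$$

*for a function $r$ that does not depend on $k$, $n$ or $x^n$, and satisfies:*

1. *$r(t)\le C\|\Pi^{-1}\|t$ always;*
2. *$r(t)=o(t)$ as $t\to0$ in the tie-free case;*
3. *$r(t)\le Kt^{3/2}$ for a Gaussian channel with Hamming loss.*

In the tie-free case the deviation probability is thus at most $5\exp(-(2-o(1))N\epsilon^2/m)$ whenever $\epsilon_n\le\epsilon\to0$.

*Remark.* If Assumption 2 of Park and Moon does hold, then $\|\mathbf p(\hat w,c)\Pi^{-1}-\mathbf q^*(c)\|_1\le\epsilon^*$ for every $c$. By (2), our proof then gives the threshold $\epsilon+\epsilon^*\beta(\epsilon^*)+C(\sqrt{\zeta\beta(\epsilon^*)}+\zeta)$. The term $3\epsilon^*$ in (1) becomes at most $\epsilon^*$, and $O((\epsilon^*)^2)$ for Gaussian noise with Hamming loss.

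The next theorem, proved in Appendix B, applies to all denoisers. They may be randomized and may use all of $Y^n$.

**Theorem 2.** *Consider Hamming loss.*

*(a) Suppose $F_0$ and $F_1$ are distinct and not mutually singular. There is $K$ such that, if $m\ge K$, $N\ge Km$ and $e^{-m/K}\le\epsilon\le1/K$, every denoiser has*

$$
\max_{x^n}\Pr\big(L-D^k_{x^n}>\epsilon\big)\ge K^{-1}e^{-KN\epsilon^2/m}.
$$

*(b) For every $k$ and $\alpha>0$ there is a Gaussian channel with $M=4$ with the following property. For each sufficiently small $\epsilon>0$ and all sufficiently large $N$ divisible by $m$, every denoiser has*

$$
\max_{x^n}\Pr\big(|L-D^k_{x^n}|>\epsilon\big)\ge e^{-(2+\alpha)N\epsilon^2/m}.
$$

We turn to the smallest possible expected regret. Taking the infimum over randomized denoisers, define

$$
R_{n,k}(s)=\inf\ \max_{x^n:\,s(x^n)\le s}\big(\mathbb EL-D^k_{x^n}\big),\qquad R_{n,k}=R_{n,k}(M^m).
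$$

For one channel use with $X\sim p$, let $V(p)$ be the Bayes risk and let $G(p)=I(X;Y)$. Both functions are continuous and concave. For $\Phi\in\{V,G\}$, put

$$
J_\Phi(p,q)=\Phi\Big(\frac{p+q}2\Big)-\frac{\Phi(p)+\Phi(q)}2,\qquad \omega(t)=\max\{J_V(p,q):J_G(p,q)\le t\}.
$$

Thus $\omega(t)$ is the largest reduction in risk offered by a fair bit of side information about which $Y$ reveals at most $t$ nats.

**Theorem 3.** *For every channel and loss, with no independence condition on the densities,*

$$
R_{n,k}\ge\frac1{48}\,\omega\Big(\frac1n\Big),\qquad R_{n,k}(s)\le CM\,\omega\Big(\frac{m^2\kappa\log M}N\Big).
$$

*Hence, for $n>4k$, $R_{n,k}$ equals $\omega(1/n)$ up to a factor depending only on $M$ and $k$. If moreover $F_0\ne F_1$, $m\ge K\log n$ and $Mm\le s\le N$, then*

$$
R_{n,k}(s)\ge\frac{\omega(s/n)}{272Mm}-n^{-3}.
$$

The proof is in Appendix C. The upper bound is attained by a cross-fitted denoiser built on the mixture network, which differs from Gen-CUDE. The last inequality shows that the dependence on $s$ in Corollary 1 cannot be removed.

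## 5 Examples

**Corollary 2.** *Fix $k$. Then $R_{n,k}\to0$ if and only if $V$ is affine on every segment along which $f_p$ is constant. The following rates hold.*

| Channel | Loss | $R_{n,k}$ |
|---|---|---|
| Gaussian | Hamming | $\Theta(n^{-1})$ |
| Gaussian, $\mu_a=a$ | $\mathbf 1\{a-b\text{ is odd}\}$ | $\Theta(n^{-M/(2M-2)})$ |
| Laplace, $M=2$ | Hamming | $\Theta(n^{-1/2})$ |

The proof is in Appendix D. In the first row, an optimal denoiser makes a bounded expected number of extra errors, however long the sequence is.

## 6 Conclusion

Gen-CUDE needs no assumption on the accuracy of its trained network, and its tail exponent is optimal in the senses of Theorem 2. Our results are statistical: we do not prove that gradient descent reaches a given tolerance $\xi$. We also leave open whether Gen-CUDE itself attains the expected regret of Theorem 3, and the factor in that theorem is not claimed to be sharp in $k$.

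# Supplementary Material

## Appendix A. Proof of Theorem 1

We split $I$ into its $m$ residue classes modulo $m$. Within a class the windows are disjoint, and hence independent. The next lemma combines this device of Hoeffding (1963) with the enlarged ghost sample of Devroye (1982).

**Lemma 3.** *Let $\mathcal H$ be a class of real functions of $(x_{-k}^k,y_{-k}^k)$ with $e^h\le B$, for an integer $B$. Suppose $\mathcal H$ has at most $\Gamma$ restrictions to any set of at most $BN^2$ points. With probability at least $1-e^{-t}$, all $h\in\mathcal H$ satisfy*

$$
\hat{\mathbb E}h\le\mathbb E_P(e^h-1)+\frac mN(1+\log\Gamma+t).
$$

*For a single function, no bound on $e^h$ is needed.*

*Proof:* Fix a residue class $\mathcal J$ and put $R=BN$. Let $W_{i1}=(x_{i-k}^{i+k},Y_{i-k}^{i+k})$, and let $W_{i2},\dots,W_{iR}$ be independent copies. Define

$$
S=\sup_h\prod_{i\in\mathcal J}\frac{e^{h(W_{i1})}}{R^{-1}\sum_re^{h(W_{ir})}}.
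$$

The law of $S$ is unchanged if each index 1 in the numerators is replaced by an independent uniform index. Given the array, each product then has mean 1, and there are at most $\Gamma$ different products. Hence $\mathbb ES\le\Gamma$.

Using $\log x\le x-1$ and $|\mathcal J|B/R\le1$, we have

$$
\log S\ge\sup_h\sum_{i\in\mathcal J}\Big[h(W_{i1})+1-\frac1R\sum_{r\ge2}e^{h(W_{ir})}\Big]-1.
$$

Jensen's inequality over the copies now gives $\mathbb Ee^{T_{\mathcal J}}\le e\Gamma$, where

$$
T_{\mathcal J}=\sup_h\sum_{i\in\mathcal J}\big[h(W_{i1})+1-\mathbb Ee^{h(W_{i1})}\big].
$$

For a single function, $\mathbb Ee^{T_{\mathcal J}}\le1$ follows directly from independence. By Hölder's inequality, $\mathbb E\exp(\frac1m\sum_{\mathcal J}T_{\mathcal J})\le e\Gamma$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.** We may assume $\mathcal E_{x^n}<\infty$. Put $t=2N\epsilon^2/m$.

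*Step 1: the trained network is accurate on average.* We use half log-likelihood ratios, as in Wong and Shen (1995). Let $\alpha=(MN)^{-2}$, and round each coordinate of $\mathbf p(w,c)$ up to a positive multiple of $\alpha$ to obtain $\tilde{\mathbf p}(w,c)$. Choose a deterministic $w_0$ with approximation error at most $\mathcal E_{x^n}+1/N$. Define

$$
h_w=\frac12\log\frac{\tilde{\mathbf p}(w,c)_{Z_0}}{\mathbf p^*(c)_{Z_0}+\alpha},\qquad h^0=\frac12\log\frac{\mathbf p^*(c)_{Z_0}+\alpha}{\mathbf p(w_0,c)_{Z_0}}.
$$

We have $e^{h_w}\le MN$. At a given point, $h_w$ is determined by the $1/\alpha$ tests $\mathbf p(w,c)_{Z_0}>j\alpha$. Since $\mathbf p$ sums to 1, these are tests of the form used to define $v$. By Sauer's lemma, Lemma 3 applies with $\Gamma=(M^3N^5+1)^v$.

Under $\mathbb E_P$, the law of $Z_0$ given $c$ is $\mathbf p^*(c)$. Therefore

$$
\mathbb E_Pe^{h_w}\le\mathbb E_P\sum_z\sqrt{\mathbf p^*_z\,\mathbf p(w,c)_z}+M\sqrt\alpha\le1-\frac18\mathbb E_P\|\mathbf p(w,c)-\mathbf p^*\|_1^2+\frac1N.
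$$

By the arithmetic–geometric mean inequality,

$$
\mathbb E_Pe^{h^0}\le\frac12\mathbb E_P\sum_z\Big[\frac{(\mathbf p_z^*)^2}{\mathbf p(w_0,c)_z}+\mathbf p_z^*+\alpha\Big]\le1+\frac{\mathcal E_{x^n}}2+\frac1N.
$$

Moreover, $\hat{\mathbb E}(h_{\hat w}+h^0)\ge\frac12(\mathcal L(w_0)-\mathcal L(\hat w))\ge-\xi/2$. Apply Lemma 3 to $\{h_w\}$ and to $h^0$, and add the two bounds. With probability at least $1-2e^{-t}$,

$$
\mathbb E_P\|\mathbf p(\hat w,c)-\mathbf p^*(c)\|_1^2\le C(\mathcal E_{x^n}+\xi+\zeta).
$$

Let $\Delta_w=\Lambda(X_0,g_w)-\Lambda(X_0,g^*)$. On this event, Lemma 1 and the concavity of $\beta$ give

$$
0\le\mathbb E_P\Delta_{\hat w}\le C\rho\beta(\rho),\qquad\mathbb E_P\Delta_{\hat w}^2\le C\beta(\rho).\tag{3}
$$

*Step 2: reusing the data costs little.* Fix $\lambda\in(0,1]$. At each point, $g_w$ is determined by at most $M^2$ strict pairwise comparisons, each linear in $\mathbf p(w,c)$. Lemma 3 thus applies to $\{\lambda\Delta_w\}$ and to $\{-\lambda\Delta_w\}$, with $B=3$ and $\Gamma=(3M^2N^2+1)^v$. Since $e^x-1\le x+x^2$ on $[-1,1]$, with probability at least $1-2e^{-t}$,

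$$
|\hat{\mathbb E}\Delta_w-\mathbb E_P\Delta_w|\le\lambda\,\mathbb E_P\Delta_w^2+C\zeta/\lambda\quad\text{for all }w.
$$

Take the deterministic value $\lambda=\min\{1,\sqrt{\zeta/\beta(\rho)}\}$. Together with (3), this gives

$$
|\hat{\mathbb E}\Delta_{\hat w}|\le C\big[\rho\beta(\rho)+\sqrt{\zeta\beta(\rho)}+\zeta\big].
$$

*Step 3: the optimal rule concentrates.* Let $L^*=\hat{\mathbb E}\Lambda(X_0,g^*)$, whose mean is $D^k_{x^n}$. Hölder's inequality across classes and Hoeffding's lemma within them give $\mathbb Ee^{\theta N(L^*-D^k_{x^n})}\le e^{\theta^2mN/8}$ for all real $\theta$. Hence $\Pr(|L^*-D^k_{x^n}|>\epsilon)\le2e^{-t}$.

We have $L=L^*+\hat{\mathbb E}\Delta_{\hat w}$, so it remains to count the exceptional events. Step 1 uses only the sum of its two bounds, and this sum fails with probability at most $e^{-t}$. Indeed, let $A$ and $A^0$ be the variables $\frac1m\sum_{\mathcal J}T_{\mathcal J}$ for $\{h_w\}$ and $h^0$. Cauchy–Schwarz gives $\mathbb Ee^{(A+A^0)/2}\le\sqrt{e\Gamma}$, so $A+A^0\le1+\log\Gamma+2t$ outside an event of probability $e^{-t}$. The total failure probability is therefore at most $5e^{-t}$. ∎

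## Appendix B. Proof of Theorem 2

Let $\gamma>0$ be the total variation distance between $F_0$ and $F_1$. Put $E=\{f_1>f_0\}$ and $\psi=\mathbf 1_E-\frac12(F_0(E)+F_1(E))$. The function $\psi$ has range of length 1. Its mean is $\gamma/2$ under $F_1$ and $-\gamma/2$ under $F_0$.

**Lemma 4.** *Let $c_0=(\gamma/48)^2$ and $m\le T\le e^{c_0m}$. There are a $T$-periodic binary sequence $\tau$ and a function of $Y_{i-k}^{i+k}$ that returns $i\bmod T$ with error probability at most $e^{-c_0m}$, whenever $x_{i-k}^{i+k}$ differs from $\tau_{i-k}^{i+k}$ in at most $c_0m$ places.*

*Proof:* Draw one period of $\tau$ uniformly. For distinct residues $a,a'$, each of the $m$ pairs $\{a+j,a'+j\}$, $|j|\le k$, meets at most two others. So at least $m/3$ of them are disjoint. By Hoeffding's inequality, the windows at $a$ and $a'$ differ in fewer than $m/12$ places with probability at most $e^{-m/24}$. Since $T^2e^{-m/24}<1$, some $\tau$ has all these distances at least $m/12$.

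Return the $a$ maximizing $\sum_j\tau_{a+j}\psi(Y_{i+j})$. In expectation, the true score exceeds any other by at least $\gamma m/24-c_0m\ge\gamma m/48$. Hoeffding's inequality bounds the error probability by $Te^{-2c_0m}\le e^{-c_0m}$. ∎

**Proof of Theorem 2(a).** Here $\gamma<1$. Let $\ell=\lfloor c_0m\rfloor$, and normalize Hamming distances by $\ell$.

*A code of intermediate difficulty.* By the Gilbert–Varshamov bound, there is $c_1>0$ such that, for large $\ell$, some binary code of length $\ell$ has distance at least $c_1$ and $J\ge2(1+\gamma)^\ell$ words. Let $R_j$ be the minimax expected distance when one of the first $j$ codewords is estimated from its channel output, with randomization allowed. Then $R_1=0$.

Since $\int\max(f_0,f_1)=1+\gamma$, a uniformly chosen codeword is decoded correctly with probability at most $(1+\gamma)^\ell/J\le1/2$. An estimate at distance less than $c_1/2$ identifies the codeword. Hence $R_J\ge c_1/4$.

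A codeword $u$ can be tested against all the others by thresholding $\sum_i(2u_i-1)\psi(Y_i)$. The mean of this statistic drops by at least $\gamma c_1\ell$ under any other codeword. Running this test first shows that $R_{j+1}\le R_j+e^{-\gamma^2c_1^2\ell/2}$. For large $m$, some subcode therefore has minimax risk $R\in[c_1/8,c_1/4]$.

Let $\mu$ be the joint law of a codeword $U$ and its output $W$ under a least favorable prior on this subcode. Its Bayes risk is $R$.

*The clean sequence.* Start from $\tau$ in Lemma 4, with $T=m$. In each of the first $B=\lfloor N/m\rfloor$ blocks of length $m$ in $I$, overwrite the first $\ell$ symbols by an independent copy of $U$. The overwritten fraction is $\phi=B\ell/N\ge c_0/4$.

A window centered in a codeword contains the whole codeword. A sliding-window rule can find its phase, and then either output the symbol of $\tau$ or apply the minimax estimator. Randomization does not lower $D^k_{x^n}$, so every sequence constructed this way satisfies

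$$
D^k_{x^n}\le\phi R+e^{-c_0m}+1/B.\tag{4}
$$

The last term accounts for an incomplete final block.

*A change of measure.* Draw $U'$ from the posterior of $U$ given $W$, conditionally independently of $U$. Since $U'$ is an estimator, $\Pr(U\ne U')\ge R$. Let $\mu_1$ be the law of $(U,W)$ given $U\ne U'$, so that $d\mu_1/d\mu\le1/R$. By the symmetry of $U,U'$ and the triangle inequality, every estimator has risk at least $c_1/2$ under $\mu_1$.

For $\theta\in[0,1]$, the law $\mu_\theta=(1-\theta)\mu+\theta\mu_1$ thus has Bayes risk at least $R+\theta c_1/4$. It also satisfies $\chi^2(\mu_\theta\|\mu)\le\theta^2/R$.

Suppose the $B$ pairs $(U,W)$ are drawn independently from $\mu_\theta$, with all other outputs distributed as before. Given $Y^n$ and the reconstruction, the $B$ distances are independent and lie in $[0,1]$. Their conditional means are at least the posterior Bayes risks, which are themselves i.i.d. in $[0,1]$. Two applications of Chebyshev's inequality show that, with probability at least $1/2$,

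$$
L\ge\phi\big(R+\theta c_1/4-2B^{-1/2}\big).
$$

Take $\theta=K_1(\epsilon+B^{-1/2})$ with $K_1$ a large constant. The hypotheses, with $K$ large, ensure $\theta\le1$ and $e^{-c_0m}\le\epsilon$. By (4), the event above implies $L-D^k_{X^n}>\epsilon$. Under the true channel, Cauchy–Schwarz gives

$$
\Pr(L-D^k_{X^n}>\epsilon)\ge\tfrac14(1+\theta^2/R)^{-B}\ge\tfrac14e^{-2K_1^2(B\epsilon^2+1)/R}.
$$

Some realization $x^n$ attains at least this average. ∎

**Proof of Theorem 2(b).** We use Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\alpha>0$ there are $K_\alpha,c_\alpha>0$ with the following property. A sum of independent centered variables bounded by 1, with total variance $\sigma^2$, exceeds $t$ with probability at least $e^{-(1+\alpha)t^2/(2\sigma^2)}$ whenever $K_\alpha\sigma\le t\le c_\alpha\sigma^2$. It suffices to obtain the constant $2+O(\alpha)$ for small $\alpha$.

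*Construction.* Give the four symbols the means $0,\eta,1/\eta,1/\eta+\lambda$. Divide $I$ into $B=N/m$ blocks. Block $j$ is $0^k2\,0^k$ or $1^k3\,1^k$ according to an independent fair sign $S_j$. Symbols outside $I$ are 0.

The posterior means $\theta_j=\mathbb E[S_j\mid Y^n]$ are i.i.d. As $\eta\to0$, they converge in law to the posterior mean $\theta^0$ based on the central output alone. This variable has no atoms and tends to 0 in probability as $\lambda\to0$. Fix $\lambda>0$, and then $h>0$, such that

$$
\mathbb E\big[(\theta^0)^2+2\cdot\mathbf 1\{|\theta^0|\le h\}\big]<\alpha/2.
$$

*The target is nearly constant.* Let $\nu$ be the empirical distribution of the pairs $(S_j,S_{j+1})$, and let $\bar\nu$ be uniform. Then $D^k_{X^n}=d_\eta(\nu)+O(1/B)$. Here $d_\eta(\nu)$ is the Bayes risk for a window starting uniformly in the first of two blocks drawn from $\nu$. It is concave in $\nu$.

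As $\eta\to0$, the one large output in a window reveals the offset, and the other outputs become uninformative about the signs. So $d_\eta(\nu)$ converges uniformly to $\frac{k+1}mV_0(\nu_1)+\frac kmV_0(\nu_2)$. Here $\nu_1,\nu_2$ are the marginals, and $V_0$ is the Bayes error for two unit Gaussians at distance $\lambda$. By smoothness and symmetry, this limit has derivative zero at $\bar\nu$.

Put $\bar D=d_\eta(\bar\nu)$. There is thus $r>0$ such that, for all small $\eta$, $|d_\eta-\bar D|\le\alpha r$ on the ball $\|\nu-\bar\nu\|_\infty\le r$. Concavity along lines through $\bar\nu$ improves this to $|d_\eta(\nu)-\bar D|\le\alpha\|\nu-\bar\nu\|_\infty$ on that ball. Apply the bounded differences inequality to the event $\|\nu-\bar\nu\|_\infty>4\epsilon$. For $4\epsilon\le r$ and large $B$, we get

$$
\Pr\big(|D^k_{X^n}-\bar D|>5\alpha\epsilon\big)\le8e^{-7B\epsilon^2}.\tag{5}
$$

*The loss fluctuates.* As $\eta\to0$, $\bar D\to\frac12(1-\mathbb E|\theta^0|)$. Fix a small $\eta$. For large $B$, the law of large numbers shows that, with probability at least $1/2$,

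$$
\frac1B\sum_j\big(\theta_j^2+2\cdot\mathbf 1\{|\theta_j|\le h\}\big)\le\frac\alpha2,\qquad\frac1{2B}\sum_j(1-|\theta_j|)\ge\bar D-\frac{\alpha h}{16}.
$$

Condition on such a $Y^n$ and on the reconstruction. The signs remain independent. The two possible blocks differ in every position, so the average loss on block $j$ is $o_j-a_jS_j/2$ for some $o_j\ge1/2$ and $|a_j|\le1$.

Let $\Xi=B^{-1}\sum_j(1-|a_j|)|\theta_j|$ and $\epsilon_1=(1+5\alpha)\epsilon$. The conditional mean of $L$ is at least $\bar D-\alpha h/16+\Xi/2$.

If $\Xi>\alpha h/4$, this mean exceeds $\bar D+\alpha h/16$. For small $\epsilon$ and large $B$, Chebyshev's inequality gives $|L-\bar D|>\epsilon_1$ with conditional probability at least $1/2$.

If $\Xi\le\alpha h/4$, we use

$$
1-a_j^2(1-\theta_j^2)\le\frac{2(1-|a_j|)|\theta_j|}h+2\cdot\mathbf 1\{|\theta_j|\le h\}+\theta_j^2.
$$

It shows that the conditional variance $\frac14\sum_ja_j^2(1-\theta_j^2)$ of $BL$ lies between $(1-\alpha)B/4$ and $B/4$. Apply Kolmogorov's inequality with $t=B\epsilon_1$, in the direction away from $\bar D$.

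Combining the two cases with (5), for small $\epsilon$ and large $B$,

$$
\Pr(|L-D^k_{X^n}|>\epsilon)\ge\frac12\exp\Big(-2\,\frac{1+\alpha}{1-\alpha}B\epsilon_1^2\Big)-8e^{-7B\epsilon^2}\ge e^{-(2+O(\alpha))B\epsilon^2}.
$$

Again some realization $x^n$ attains the average. ∎

## Appendix C. Proof of Theorem 3

The first lemma uses a maximum principle similar to the parabola technique of approximation theory.

**Lemma 5.** *For every finite mixture $\bar p=\sum_j\pi_jp_j$ in $\Delta^M$ and every $t>0$,*

$$
V(\bar p)-\sum_j\pi_jV(p_j)\le\omega(t)\Big[2(M-1)+\frac1t\Big(G(\bar p)-\sum_j\pi_jG(p_j)\Big)\Big].
$$

*Moreover, $\omega(at)\le(2+a)\omega(t)$ for $a>0$.*

*Proof:* Fix $p_1,\dots,p_J$ and $\lambda>\omega(t)/t$. Put $\Phi=V-\lambda G$ and $\varphi(\pi)=\Phi(\sum_j\pi_jp_j)-\sum_j\pi_j\Phi(p_j)$. We show by induction that $\varphi\le2(J-1)\omega(t)$. The case $J=1$ is trivial.

Let $\pi$ maximize $\varphi$. If $\pi$ is on the boundary of the simplex, the induction hypothesis applies. Otherwise choose $e\ne0$ with zero sum. Let $h$ be the largest number such that $\pi^\pm=\pi\pm he$ lie in the simplex and their mixtures $p^\pm$ satisfy $J_G(p^+,p^-)\le t$. Then

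$$
0\le\varphi(\pi)-\frac{\varphi(\pi^+)+\varphi(\pi^-)}2=J_V(p^+,p^-)-\lambda J_G(p^+,p^-)\le\omega(t)-\lambda J_G(p^+,p^-).
$$

Hence $J_G(p^+,p^-)<t$, and by continuity one of $\pi^\pm$ is on the boundary. It follows that $\varphi(\pi)\le\omega(t)+\frac12\varphi(\pi)+(J-2)\omega(t)$, which completes the induction.

With $\bar p$ fixed, $\varphi$ is affine on a polytope whose vertices have at most $M$ nonzero coordinates. So $J$ may be replaced by $M$. Now let $\lambda\downarrow\omega(t)/t$. The case $J=2$ gives the second claim. ∎

**Lemma 6.** *For $t>0$ and $q\in\Delta^M$ there is a randomized single-symbol rule $\sigma_q$, measurable in $q$, whose risk under $p$ is at most*

$$
V(p)+\omega(t)\big[2M+\mathrm{KL}(f_p\|f_q)/t\big]
$$

*for every $p$ with finite divergence.*

*Proof:* We first prove this with $2(M-1)$ in place of $2M$. The risk vectors of randomized rules form a compact convex subset of $\mathbb R^M$, so it suffices to treat finitely many $p_j$. By the minimax theorem, it then suffices to bound the Bayes risk of each mixture of the $p_j$ by the same mixture of the claimed bounds. This follows from Lemma 5, because

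$$
G(\bar p)-\sum_j\pi_jG(p_j)=\sum_j\pi_j\mathrm{KL}(f_{p_j}\|f_{\bar p})\le\sum_j\pi_j\mathrm{KL}(f_{p_j}\|f_q).
$$

For measurability, round $q$ up to multiples of $t/M$, normalize, and use the rule of the resulting $q'$. There are finitely many such $q'$. Since $q\le(1+t)q'$, the divergence grows by at most $t$. ∎

**Lemma 7.** *Let $W_1,\dots,W_\nu$ be independent outputs of fixed words whose empirical distribution $P$ has at most $s$ atoms. Let $\hat w$ maximize $\sum_i\log f_w(W_i)$ over distributions on at most $s$ words. Then $\mathbb EH^4(f_{\hat w},f_P)\le C(\kappa/\nu)^2$.*

*Proof:* Write $H(w)=H(f_w,f_P)$ and $\ell(w)=\sum_i\log(f_w/f_P)(W_i)$. Then $H^2$ is convex, $\ell$ is concave, and both vanish at $P$.

Suppose $w\ge P/2$, so that $z=\sqrt{f_w/f_P}\ge2^{-1/2}$. We have $\mathbb E_P(1-z)=H^2(w)/2$ and $\mathbb E_P(1-z)^2\le H^2(w)$. Also $1/z-1=(1-z)+(1-z)^2/z$. Independence and $x\le e^{x-1}$ give

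$$
\mathbb Ee^{\ell(w)/2}\le e^{-\nu H^2(w)/2},\qquad\mathbb Ee^{-\ell(w)/2}\le e^{2\nu H^2(w)}.\tag{6}
$$

Fix $r>0$ and a set $S$ of $s$ words. Let $\mathcal K$ consist of the points $w=(P+w')/2$ such that $w'$ is supported on $S\cup\operatorname{supp}P$ and $H(w)\le r$. This set is compact and convex, contains $P$, and has dimension at most $2s$. Let $\mu$ be the uniform probability measure on it. Define

$$
\mathcal K_1=\{w\in\mathcal K:\ell(w)<-6\nu r^2\},\qquad\mathcal K_2=\{w\in\mathcal K:H(w)\ge r/2,\ \ell(w)\ge-\nu r^2/8\}.
$$

By (6), $\mathbb E\mu(\mathcal K_1)\le e^{-\nu r^2}$ and $\mathbb E\mu(\mathcal K_2)\le e^{-\nu r^2/16}$.

Suppose $\hat w$ is supported on $S$ and $H(\hat w)\ge4r$. The inequality $|\sqrt a-\sqrt b|\le4|\sqrt{(a+b)/2}-\sqrt b|$ gives $H((P+\hat w)/2)\ge r$. Since $\ell(\hat w)\ge0$, the segment from $P$ to $\hat w$ contains a point $w^\circ\in\mathcal K$ with $H(w^\circ)=r$ and $\ell(w^\circ)\ge0$.

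For $w\in\mathcal K\setminus\mathcal K_1$, the point $(47w^\circ+w)/48$ has $\ell\ge-\nu r^2/8$. Its squared Hellinger distance from $w^\circ$ is at most $4r^2/48\le r^2/4$, so it lies in $\mathcal K_2$. Comparing volumes gives $1\le\mu(\mathcal K_1)+48^{2s}\mu(\mathcal K_2)$.

Markov's inequality and a union bound over $S$ now yield

$$
\Pr(H(\hat w)\ge4r)\le2e^\kappa48^{2s}e^{-\nu r^2/16}.
$$

Integrating this tail, with $s\le\kappa$, proves the lemma. ∎

**Proof of Theorem 3, upper bound.** Put $d=M^m$ and $t=m\kappa\log d/N$. We treat each residue class separately. If a class has $\nu\ge2$ elements, split it uniformly at random into halves of sizes $\lfloor\nu/2\rfloor$ and $\lceil\nu/2\rceil$. Denoise each half as follows.

1. Compute the estimate $\hat w$ of Lemma 7 on the other half.
2. Let $\mathcal B$ be the set of all word distributions $w$ with $H^2(f_w,f_{\hat w})\le\kappa/\nu$. For each word $u$, choose measurably a point of $\mathcal B$ maximizing $w_u$. Let $\tilde w\in\mathcal B$ be the average of these $d$ points.
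3. Apply $\sigma_{q(c)}$ to the central output, where $q(c)$ is the law of $X_0$ given the context under $\tilde w$.

Let $P'$ be the word distribution of the half being denoised, and put $A=1+\frac\nu\kappa H^2(f_{P'},f_{\hat w})$. We claim that $\mathbb EA^2\le C$.

For each word present in the class, its count in either half is hypergeometric with some mean $\mu\ge1/3$. By comparison with sampling with replacement (Hoeffding, 1963, Theorem 4), its fourth central moment is at most $\mu+3\mu^2\le6\mu^2$. By Minkowski's inequality, the $\chi^2$ divergence of either half's word distribution from that of the class has $L_2$ norm at most $Cs/\nu$. The claim now follows from $H^2\le\chi^2$, data processing, the triangle inequality and Lemma 7.

By convexity, $\hat w+(P'-\hat w)/A\in\mathcal B$. Hence $P'\le dA\tilde w$ coordinatewise. Also $H^2(f_{P'},f_{\tilde w})\le2A\kappa/\nu$. We use the inequality $\mathrm{KL}(f\|g)\le C(1+\log\|f/g\|_\infty)H^2(f,g)$ (Birgé and Massart, 1998, Lemma 5) to conclude that

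$$
\mathbb E\,\mathrm{KL}(f_{P'}\|f_{\tilde w})\le C\kappa\log d/\nu.\tag{7}
$$

For a class with one element, take $\tilde w$ uniform. Then (7) holds as well.

Given the split, $\tilde w$ is independent of the windows it denoises. Apply Lemma 6 at each context, and then the chain rule for divergence. The conditional expected average loss on the half is at most

$$
D(P')+\omega(t)\big[2M+\mathrm{KL}(f_{P'}\|f_{\tilde w})/t\big],
$$

where $D(P')$ is the least sliding-window risk under $P'$. As $D$ is concave, its weighted average over all halves is at most $D(P)=D^k_{x^n}$. By (7), the weighted average of the expected divergences is at most $Ct$. The regret is therefore at most $CM\omega(t)$. For $n>4k$, the comparison with $\omega(1/n)$ follows from Lemma 5. ∎

**Proof of Theorem 3, lower bounds.** Let $p,q$ attain $\omega(t)$, with $t\le1/4$. Since $J_G(p,q)$ is the Jensen–Shannon divergence and $\mathrm{KL}\ge H^2$, we have $H^2(f_p,f_q)\le4t$. For at most $1/(4t)$ samples, the two product laws have Hellinger affinity at least $1/2$. The integral of the minimum of their densities is therefore at least $1/8$.

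Consider a group of at most $1/(4t)$ positions whose symbols are i.i.d. from $p$ or from $q$, according to a fair bit, independently of all other positions. Once the other outputs are fixed, any denoiser acts at a given position as a single-symbol rule. The excess risks of this rule under $p$ and $q$ are nonnegative and average at least $J_V(p,q)$. The expected loss at that position is thus at least

$$
\tfrac12\big(V(p)+V(q)\big)+\omega(t)/8.\tag{8}
$$

For the first bound, use a single group of $n$ positions and $t=1/(4n)$. Then $\mathbb ED^k_{X^n}\le\frac12(V(p)+V(q))$, and $\omega(1/n)\le6\omega(t)$ by Lemma 5. Hence $R_{n,k}\ge\omega(1/n)/48$.

For the last bound, take $K=3/c_0$ and $T=m\lfloor s/(Mm)\rfloor\ge s/(2M)$. Start from $\tau$ in Lemma 4 and overwrite the positions divisible by $m$. Group these positions by their residue modulo $T$, with an independent fair bit for each group. Each window contains exactly one overwritten symbol, so there are at most $MT\le s$ words. Each group has at most $2n/T$ elements, so (8) holds with $t=T/(8n)$.

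Given the bits, a sliding-window rule can find its phase with error probability at most $n^{-3}$. It then uses the Bayes rule of the relevant group, or the best response to the known symbol of $\tau$. At least $N/(2m)$ positions of $I$ are overwritten, so

$$
R_{n,k}(s)\ge\frac{\omega(t)}{16m}-n^{-3}.
$$

Finally, $s/n\le16Mt$, so Lemma 5 gives $\omega(s/n)\le17M\omega(t)$. ∎

## Appendix D. Proof of Corollary 2

By compactness, $\omega(t)\downarrow\omega(0)$ as $t\downarrow0$. We have $J_G(p,q)=0$ exactly when $f_p=f_q$. By concavity, $J_V(p,q)=0$ exactly when $V$ is affine on $[p,q]$. Theorem 3 now gives the criterion for $R_{n,k}\to0$.

In all three examples the densities are linearly independent. Pinsker's inequality then gives $\|p-q\|_1\le K\sqrt{J_G(p,q)}$. Applying (2) to the Bayes response of $(p+q)/2$ yields

$$
\omega(t)\le K\sqrt t\,\beta(K\sqrt t).\tag{9}
$$

**Gaussian noise, Hamming loss.** Suppose $\|p-q\|_1\le\delta$ and $b_p(y)=a\ne a'=b_q(y)$. Then $0\le p_af_a-p_{a'}f_{a'}\le\delta\max_bf_b$, while $p_af_a\ge\min_bf_b/M$. For $y\in[j,j+1]$, it follows that

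$$
1-K\delta e^{K|j|}\le\frac{p_{a'}f_{a'}(y)}{p_af_a(y)}\le1.
$$

The ratio is a constant multiple of $e^{(\mu_{a'}-\mu_a)y}$. So such $y$ occupy length at most $K\delta e^{K|j|}$ in $[j,j+1]$. Summing against the Gaussian tails gives $\beta(\delta)\le K\delta$, and hence $\omega(t)\le Kt$.

Conversely, two distinct point masses show that $\omega(1)>0$. Lemma 5 then gives $\omega(t)\ge t\,\omega(1)/3$ for $t\le1$.

**Gaussian noise, parity loss.** Put $\Psi_p=\sum_a(-1)^ap_af_a$. The response $b_p$ is determined by the sign of $\Psi_p$, and $V(p)=\frac12(1-\int|\Psi_p|)$. Disagreement between $b_p$ and $b_q$ implies $|\Psi_p|\le\delta\max_af_a$.

The function $\Psi_p/f_0$ is a polynomial in $e^y$ of degree at most $M-1$. Its largest coefficient is bounded away from zero in modulus, uniformly in $p$. By rescaling and equivalence of norms, its maximum modulus for $y\in[j,j+1]$ is at least $K^{-1}e^{-K|j|}$.

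Remez's inequality says that, on a fixed interval, such a polynomial is below $\eta$ times its maximum modulus on a set of length at most $K\eta^{1/(M-1)}$. Summing against the Gaussian tails gives $\beta(\delta)\le K\delta^{1/(M-1)}$. By (9), $\omega(t)\le Kt^{M/(2M-2)}$.

For the lower bound, let $p$ be an interior point and put $p^\pm=p\pm\delta(e_0-e_1)$. For small $\delta$,

$$
J_G(p^+,p^-)=O(\delta^2),\qquad J_V(p^+,p^-)=\frac12\int\big(\delta(f_0+f_1)-|\Psi_p|\big)_+.\tag{10}
$$

The choice $p_a\propto\binom{M-1}ae^{a^2/2}$ makes $\Psi_p$ proportional to $f_0(y)(1-e^y)^{M-1}$. The integral in (10) is then at least $K^{-1}\delta^{M/(M-1)}$, which matches the upper bound.

**Laplace noise.** For $M=2$ the parity loss is Hamming loss, so (10) applies. The ratio $f_1/f_0$ is constant on a half-line. Some interior $p$ therefore has $\Psi_p=0$ there, and (10) gives $\omega(t)\ge\sqrt t/K$ for small $t$. The reverse inequality follows from (9) and $\beta\le1$. ∎
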